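# Label Efficient Prediction with Late Labels: The Value of Secret Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—In label efficient prediction an outcome that is not queried is lost, and the order of the minimax regret does not depend on what the adversary observes. We ask what happens when unqueried outcomes are merely late: all outcomes arrive after a fixed delay, and a limited number may be obtained at once. The answer then depends polynomially on what the adversary observes. If it sees the queries, the two sources of feedback together are no better than the better one alone. If it is oblivious, they reinforce each other, even when the delay is close to the horizon. If it sees the actions but not the queries, a third rate appears. For every horizon, budget, delay and number of actions, we determine the first two rates up to universal constants and the third up to logarithmic factors.**

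***Index Terms*—label efficient prediction, delayed feedback, prediction with expert advice, adaptive adversaries, minimax regret**

## I. Introduction

A forecaster who picks one of $N$ actions in each of $n$ rounds, and learns each outcome immediately, can keep its regret with respect to the best action of order $\sqrt{n\ln N}$ [1]. Two ways of weakening the feedback are well understood. In label efficient prediction, introduced by Helmbold and Panizza [2], only $m$ outcomes chosen by the forecaster are revealed. Cesa-Bianchi, Lugosi, and Stoltz [3] showed that the minimax regret is then of order $n\sqrt{(\ln N)/m}$. In delayed prediction every outcome is revealed after $d$ rounds, and the rate is $\sqrt{nd\ln N}$, by the work of Weinberger and Ordentlich [4].

A label efficient forecaster makes two kinds of decisions, actions and queries, and an adversary may observe one kind without the other. This distinction appears in [3, Remark 1.1], but it has no effect on the rate: the lower bound of [3] uses an adversary that observes nothing, and the upper bound holds against one that observes everything. Is it ever useful to keep one's queries secret?

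We show that it is, once unqueried labels are late instead of lost. This is the usual situation when a test or an audit buys early knowledge of something that will become known anyway. For instance, let $N$ be fixed, let all outcomes arrive with delay $d=n^{2/5}$, and let $m=n^{3/5}$ of them be available at once. Either resource alone gives regret of order $n^{7/10}$. With both, the minimax regret is, up to logarithmic factors,

- $n^{7/10}$ if the adversary sees the queries;
- $n^{3/5}$ if it sees only the actions;
- $n^{1/2}$ if it sees nothing.

Theorem 1 gives the three rates for all values of the parameters. The two upper bounds that go below the known rates use different forecasters. The first samples the *update* of exponential weights, and pays for the resulting bias by doubling its learning rate between random restarts. The second plays a *signed* mixture of label efficient forecasters, whose action sequence is statistically indistinguishable from that of a forecaster with no delay.

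To our knowledge this model has not been studied for individual sequences. Refinements of label efficient prediction [5], [6], [7] and of delayed prediction [8] consider one resource at a time. Ryabchenko, Attias, and Roy [9] connect the two subjects through a limit on the number of pending outcomes, but there the selected outcomes are still late and the others are lost. Gaikwad [10] considers a budget of expedited labels for i.i.d. data. Rakhlin and Sridharan [11] combine bandit feedback with delayed full information. Gatmiry and Schneider [12] study observation patterns that are fixed and known to the adversary. Adversaries that watch a sampler are the subject of [13], and gaps between oblivious and adaptive adversaries under bandit feedback are studied in [14]. Techniques borrowed from elsewhere are credited where they are used.

## II. Late labels and three adversaries

We identify the outcome of round $t$ with its loss vector $\ell_t\in[0,1]^N$, so that our results concern the worst bounded loss function. The game is described in Figure 1. The case $d=1$ is prediction with full information, and $d=n$ is the finite-horizon model of [3].

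> **Parameters:** number of actions $N\ge2$, horizon $n$, budget $m$ and delay $d$, with $1\le m,d\le n$.
>
> For each round $t=1,\dots,n$:
>
> (1) if $t>d$, the forecaster is shown $\ell_{t-d}$;
>
> (2) the adversary privately chooses $\ell_t$;
>
> (3) the forecaster chooses an action $I_t$ and a bit $Z_t$, subject to $Z_1+\dots+Z_t\le m$;
>
> (4) if $Z_t=1$, the forecaster is shown $\ell_t$.

Fig. 1. Label efficient prediction with late labels.

Write $L_t=\ell_1+\dots+\ell_t$. The regret is
$$R_n=\sum_{t=1}^n\ell_t(I_t)-\min_i L_n(i).$$
An adversary is *oblivious* if $\ell_t$ does not depend on the play. It is *action-observing* if $\ell_t$ is a function of $I_1^{t-1}=(I_1,\dots,I_{t-1})$, and *fully informed* if $\ell_t$ is a function of $I_1^{t-1}$ and $Z_1^{t-1}$. Let
$$V^{\rm obl}\le V^{\rm act}\le V^{\rm all}$$
be the corresponding values of $\inf\sup\mathbb E R_n$, where the infimum is over randomized forecasters. A randomized adversary is a mixture of deterministic ones, so allowing it does not change these values.

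The rates are expressed through
$$g=\frac nm,\qquad B=\sqrt{n\min\{d,g\}},\qquad \sigma=g+\sqrt{gd}.$$
Here $g$ is the average gap between queries, and $B$ is the rate offered by the better resource alone. The quantity $\sigma$ is the scale of the error in an importance-weighted estimate of the last $d$ losses. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

*Theorem 1:* For all $n,m,d,N$,
$$V^{\rm all}\asymp\min\{n,\ B\sqrt{\ln N}\},$$
$$V^{\rm obl}\asymp\min\{n,\ B\sqrt{\ln N},\ \sqrt{n\ln N}+\sigma\ln N\},$$
and
$$\min\Big\{B,\ \sqrt n+\frac{\sigma\sqrt d}{\sqrt{\ln (2n)}}\Big\}\lesssim V^{\rm act}\lesssim\min\Big\{B\sqrt{\ln N},\ \sqrt{n\ln N}+\sigma\sqrt d\,\ln^{11/2}(2nN)\Big\}.$$

For example, fix $N$ and let $d$ be a positive power of $n$. Ignoring logarithmic factors, the budget needed to recover the undelayed rate $\sqrt n$ is
$$\sqrt n+d,\qquad \min\{n,\ \sqrt{nd}+d^2\},\qquad n$$
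against oblivious, action-observing and fully informed adversaries, respectively. We have not determined the logarithmic factors in $V^{\rm act}$.

The upper bounds in Theorem 1 follow from Lemma 2 and Theorems 3 and 5. The lower bounds are Theorems 7, 9 and 10.

In all our forecasters, the number of queries is at most a sum of independent Bernoulli variables whose total mean is at most $m/2$. It exceeds $m$ with probability at most $e^{-m/6}$. Playing arbitrarily after an overflow therefore adds at most
$$2ne^{-m/6}\le5g \tag{1}$$
to the expected regret. We analyze the forecasters without the hard budget and then add (1).

We first record what known forecasters achieve.

*Lemma 2:* $V^{\rm all}\lesssim\min\{n,B\sqrt{\ln N}\}$.

PROOF. Exponential weights run separately on each residue class modulo $d$ has expected regret at most $\sqrt{nd\ln N}$ and uses no queries [4].

Alternatively, ignore the late labels and run the forecaster of [3], with query probability $\varepsilon=1/(2g)$, learning rate $\eta\le\varepsilon$ and estimates $\widetilde\ell_t=Z_t\ell_t/\varepsilon$. Put $\widetilde L_n=\sum_t\widetilde\ell_t$. By [3, Eq. (4)], its distributions $p_t$ always satisfy
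$$\Big(1-\frac{\eta}{2\varepsilon}\Big)\sum_t\langle p_t,\widetilde\ell_t\rangle\le\min_i\widetilde L_n(i)+\frac{\ln N}\eta .$$
The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb E e^{\eta(\widetilde L_n(i)-L_n(i))}\le e^{n\eta^2/\varepsilon}$. Hence $\mathbb E\max_i(\widetilde L_n(i)-L_n(i))\le(\ln N)/\eta+n\eta/\varepsilon$, and
$$\mathbb ER_n\le\frac{2\ln N}{\eta}+\frac{3n\eta}{2\varepsilon}.$$
If $\ln N\le m/2$, take $\eta=\sqrt{\varepsilon(\ln N)/n}$ and add (1). Otherwise use $R_n\le n$. ∎

For a distribution $p$ and $x\in\mathbb R^N$, we denote by $p[x]$ the tilted distribution
$$p[x](i)=\frac{p(i)e^{-x(i)}}{\langle p,e^{-x}\rangle}.$$
Functions and products of vectors are taken coordinatewise.

## III. A forecaster for oblivious adversaries

Set $\ell_t=0$ outside $\{1,\dots,n\}$. Let $u$ be the uniform distribution, and let $q_t=u[\eta L_t]$ be the exponential weights after $t$ rounds, with $q_t=u$ for $t\le0$.

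One would like to replace the missing part of $L_t$ by its importance-weighted estimate. The difficulty is that $q_t$ is a nonlinear function of $L_t$. The natural bound on the resulting bias is of order $(\eta\sigma)^2$ per round, which is useless when $\eta$ is of order $1/\sigma$.

The forecaster of Figure 2 applies the importance weight to the whole update instead. Its bias is then costly only when the exact weights move. It also doubles the learning rate inside each block, which yields a gain when the exact weights move between the two ends of the block. Random block boundaries make the gain cover the cost. Random timing against an oblivious adversary is familiar from [15], and the cancellation of a movement term by a negative term from [16].

> **Parameters:** $\eta>0$ and $0<\varepsilon\le1$.
>
> **Initialization:** Cut $\mathbb Z$ into blocks by a stationary renewal process with gaps uniform on $\{1,\dots,d\}$. Independently, draw i.i.d. Bernoulli($\varepsilon$) query bits $Z_t$.
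>
> For each block $(S,T]$:
>
> (1) set $r_{S-d}=q_{S-d}$, which is known from the late labels;
>
> (2) for $t>S-d$ define
> $$r_t=r_{t-1}+\frac{Z_t}{\varepsilon}\big(r_{t-1}[x_t]-r_{t-1}\big),\tag{2}$$
> where $x_t=\eta\ell_t$ for $t\le S$ and $x_t=2\eta\ell_t$ for $t>S$;
>
> (3) in each round $t\in(S,T]$, draw $I_t$ from $r_{t-1}$.

Fig. 2. Exponential weights with sampled updates and random restarts.

*Theorem 3:* If $\eta\le\min\{\varepsilon/50,\ \sqrt{\varepsilon/d}/15\}$, then against every oblivious adversary the forecaster of Figure 2 satisfies
$$\mathbb ER_n\le\frac{\ln N}\eta+\frac{n\eta}4 .$$
Consequently, $V^{\rm obl}\le\sqrt{n\ln N}+100\,\sigma\ln N+5g$.

The proof rests on the following estimate for the recursion (2). Identity (3) below is analogous to the unbiasedness of normalizing constants in particle methods [17].

*Lemma 4:* Fix a positive distribution $r_0$ and vectors $x_1,\dots,x_k\in[0,\gamma]^N$, where $\gamma\le\varepsilon/25$ and $k\gamma^2\le\varepsilon/25$. Define $r_t$ by (2), and put
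$$\bar r_t=r_0[x_1+\dots+x_t],\qquad Y_t=-\sum_{s\le t}\ln\langle r_{s-1},e^{-x_s}\rangle,\qquad \bar Y_t=-\ln\langle r_0,e^{-x_1-\dots-x_t}\rangle .$$
Then every $r_t$ is a positive distribution, and
$$0\le\mathbb EY_k-\bar Y_k\le\frac{2\gamma^2}\varepsilon\sum_{t=1}^k\|\bar r_t-\bar r_k\|_1^2 .$$

PROOF. Let $r_t'=r_{t-1}[x_t]$, $\xi_t=Z_t/\varepsilon-1$ and $b_t=1-r_{t-1}/r'_t$. Then
$$r_t=r_t'(1+\xi_tb_t),\qquad\langle r'_t,b_t\rangle=0,\qquad\|b_t\|_\infty\le b:=e^\gamma-1\le1.03\gamma .$$
Thus $\|\xi_tb_t\|_\infty\le1/20$, and by induction $r_t$ is a positive distribution. The vector $b_t$ is determined by $Z_1^{t-1}$, while $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2\le1/\varepsilon$. Hence each coordinate of $M_t=\prod_{s\le t}(1+\xi_sb_s)$ is a martingale of mean one.

Unrolling the recursion gives $r_t=\bar r_tM_te^{Y_t-\bar Y_t}$. Summing the coordinates,
$$Y_k-\bar Y_k=-\ln\langle\bar r_k,M_k\rangle. \tag{3}$$
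The lower bound follows from Jensen's inequality.

For the upper bound, write
$$\frac{\langle\bar r_k,M_t\rangle}{\langle\bar r_k,M_{t-1}\rangle}=1+\xi_tU_t,\qquad U_t=\frac{\langle\bar r_k,M_{t-1}b_t\rangle}{\langle\bar r_k,M_{t-1}\rangle}.$$
Since $-\ln(1+v)\le-v+v^2$ for $|v|\le1/20$, identity (3) gives $\mathbb EY_k-\bar Y_k\le\varepsilon^{-1}\sum_t\mathbb EU_t^2$.

The distribution $r'_t$ is proportional to $\bar r_tM_{t-1}$, so $\langle\bar r_t,M_{t-1}b_t\rangle=0$. Subtract this from the numerator of $U_t$ and apply Jensen's inequality to the denominator:
$$|U_t|\le b\,\big\langle|\bar r_k-\bar r_t|,M_{t-1}\big\rangle\,\big\langle\bar r_k,1/M_{t-1}\big\rangle .$$
For $|v|\le1/20$ we have $(1+v)^{\pm4}\le1\pm4v+14v^2$. Therefore $\mathbb EM_{t-1}(i)^{\pm4}\le e^{14kb^2/\varepsilon}$. The Cauchy–Schwarz and Minkowski inequalities now yield
$$\mathbb EU_t^2\le b^2e^{14kb^2/\varepsilon}\|\bar r_k-\bar r_t\|_1^2\le2\gamma^2\|\bar r_k-\bar r_t\|_1^2. \qquad∎$$

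PROOF OF THEOREM 3. Let $\Phi_t=-\eta^{-1}\ln\langle u,e^{-\eta L_t}\rangle$. For $s\le t$ and $x=\eta(L_t-L_s)$, define
$$\Delta(s,t)=\ln\langle q_s,e^{-2x}\rangle-2\ln\langle q_s,e^{-x}\rangle\ge0 .$$
Direct computation gives
$$\sum_i\frac{q_t(i)^2}{q_s(i)}=e^{\Delta(s,t)},\qquad\sum_i\sqrt{q_s(i)\,q_s[2x](i)}=e^{-\Delta(s,t)/2}.$$
By the first identity and Jensen's inequality, $\mathrm{KL}(q_t,q_s)\le\Delta(s,t)$. Pinsker's inequality and the bound $\|p-p'\|_1^2\le4-4\big(\sum_i\sqrt{p(i)p'(i)}\big)^2$ then give
$$\|q_t-q_s\|_1^2\le2\Delta(s,t),\qquad\|q_s[2x]-q_s\|_1^2\le4\Delta(s,t). \tag{4}$$

Condition on the blocks and consider one block $(S,T]$. Lemma 4 applies with the time origin at $S-d$, $\gamma=2\eta$ and $k\le2d$. Here $\bar r_t=q_t$ for $t\le S$, and $\bar r_t=q_S[2\eta(L_t-L_S)]$ for $t>S$. Moreover,
$$\bar Y_T-\bar Y_S=2\eta(\Phi_T-\Phi_S)-\Delta(S,T).$$
Using the lower bound of the lemma at time $S$ and its upper bound at time $T$, we get
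$$\mathbb E[Y_T-Y_S]\le2\eta(\Phi_T-\Phi_S)-\Delta(S,T)+\frac{8\eta^2}{\varepsilon}E(S,T), \tag{5}$$
where $E(S,T)=\sum_{S-d<t\le T}\|\bar r_t-\bar r_T\|_1^2$. By the triangle inequality through $q_S$ and (4),
$$E(S,T)\le4\sum_{S-d<t\le S}\Delta(t,S)+8\sum_{S<t\le T}\Delta(S,t)+16d\,\Delta(S,T).$$

We now average over the blocks. Let $\Sigma=\sum_{s\in\mathbb Z}\sum_{j=1}^d\Delta(s,s+j)$. This sum is finite, and it is deterministic because the adversary is oblivious. Every integer is a boundary with the same probability $\vartheta$, and the gap following a boundary is uniform. Therefore
$$\mathbb E\sum_{\rm blocks}\Delta(S,T)=\frac{\vartheta\Sigma}d,\qquad\mathbb E\sum_{\rm blocks}E(S,T)\le28\,\vartheta\Sigma .$$
Since $224\eta^2/\varepsilon\le1/d$, summing (5) gives $\mathbb E\sum_{\rm blocks}(Y_T-Y_S)\le2\eta\Phi_n$.

In each round, Hoeffding's lemma gives $\langle r_{t-1},\ell_t\rangle\le(Y_t-Y_{t-1})/(2\eta)+\eta/4$. Also $\Phi_n\le\min_iL_n(i)+(\ln N)/\eta$. This proves the first claim. For the second, take $\varepsilon=1/(2g)$ and $\eta=\min\{2\sqrt{(\ln N)/n},\,1/(100\sigma)\}$, and add (1). ∎

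## IV. A forecaster that hides its queries

An action-observing adversary may infer the forecaster's sampling errors from its actions and then exploit them. We prevent this by making the *joint* law of the actions almost independent of the sampling.

Cut time into consecutive blocks of length $d$, padding the last one with zero losses. The *ideal forecaster* sees every outcome at once. It runs one copy of exponential weights on the odd blocks and another on the even blocks, and draws each action with fresh randomness. Against any adversary, its expected regret is at most $2(\ln N)/\eta+n\eta/8$ [1, Theorem 2.2]. Its distribution $q$ at the start of a block depends only on outcomes that have already arrived in our game.

To imitate it inside a block, we run several copies of the forecaster of [3] with different query probabilities. We then extrapolate their laws to query probability one. This is Richardson extrapolation, or the generalized jackknife [18], applied to the probability of a whole action sequence. Related simulation problems are exact sampling from exponential weights [19] and sample amplification [20]. Put
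$$k=\lceil3\ln(2nN)\rceil,\qquad v_j=1+4gj^2\quad(1\le j\le k),$$
$$c_j=\prod_{i\le k,\ i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!}.$$
Then $|c_j|\le2$ and $\sum_j1/v_j\le1/(2g)$. By Lagrange interpolation,
$$\sum_{j=1}^kc_j\,\pi(v_j)=\pi(1)\quad\text{for every polynomial $\pi$ of degree less than }k. \tag{6}$$

> **Parameter:** $\eta>0$. **Input:** the ideal distribution $q$ at the start of the block.
>
> For each round $t=1,\dots,d$ of the block:
>
> (1) for $j\le k$, let $p_t^{(j)}=q\big[\eta v_j\sum_{s<t}Z_s^{(j)}\ell_s\big]$;
>
> (2) for each action $i$, compute
> $$\widehat P(I_1^{t-1},i)=\sum_{j=1}^kc_j\,p_t^{(j)}(i)\prod_{s<t}p_s^{(j)}(I_s);$$
>
> (3) if these $N$ numbers are all positive, draw $I_t$ proportionally to them, and otherwise let $I_t=1$;
>
> (4) draw independent Bernoulli($1/v_j$) bits $Z_t^{(j)}$, $j\le k$, and query $\ell_t$ if any of them is 1.

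Fig. 3. One block of the signed mixture forecaster.

*Theorem 5:* Let $\eta\le\eta_0:=(1800\,k^{9/2}\sigma\sqrt d)^{-1}$. Against every action-observing adversary, the laws of $I_1^n$ under the forecaster of Figure 3 and under the ideal forecaster are within $2/n$ in total variation. Consequently,
$$V^{\rm act}\le\sqrt{n\ln N}+3600\,k^{9/2}\sigma\sqrt d\,\ln N+5g+4 .$$

The main work concerns a single block.

*Lemma 6:* Let $\eta\le\eta_0$, and fix $q$ and a deterministic action-observing adversary. The real law $P$ and the ideal law $Q$ of the actions in a block are within $2/n^2$ in total variation.

PROOF. An action sequence $\mathbf i=(i_1,\dots,i_d)$ determines the losses $\ell_1,\dots,\ell_d$, whatever the query bits are. This is where secrecy is used. It also determines the ideal distributions $p_t=q[\eta\sum_{s<t}\ell_s]$. Call $\mathbf i$ *typical* if
$$\Big|\sum_{s<r\le t}\big(\langle p_r,\ell_s\rangle-\ell_s(i_r)\big)\Big|\le\sqrt{dk}\qquad\text{for all }s<t\le d .$$
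Under $Q$ the summands are martingale differences with range at most one. By the Hoeffding–Azuma inequality, the atypical sequences have $Q$-probability at most $d^2e^{-2k}\le n^{-2}$. It is thus enough to fix a typical $\mathbf i$ and prove that $P(\mathbf i)\ge(1-n^{-2})Q(\mathbf i)$.

*First step: The likelihood ratio is analytic.* A *branch* is a word $\mathbf b=(i_1,\dots,i_{t-1},i)$ with $t\le d$ and $i$ arbitrary. There are $dN$ branches, and $\mathbf i$ is one of them. For $\xi\in\mathbb C^d$ let $W_r=\sum_{s<r}\xi_s\ell_s$ and
$$f_{\mathbf b}(\xi)=\prod_{r\le t}\frac{e^{-\eta W_r(b_r)}}{\langle p_r,e^{-\eta W_r}\rangle}.$$
With $\xi_s^{(j)}=v_jZ_s^{(j)}-1$ we have
$$\widehat P(\mathbf b)=Q(\mathbf b)\sum_jc_jf_{\mathbf b}(\xi^{(j)}). \tag{7}$$

Put $S_s(\mathbf b)=\sum_{s<r\le t}(\langle p_r,\ell_s\rangle-\ell_s(b_r))$. Typicality gives $|S_s(\mathbf b)|\le\sqrt{dk}+1\le2\sqrt{dk}$. Hence the seminorm
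$$\|\xi\|=\max\Big\{\max_r\|W_r\|_\infty,\ \max_{\mathbf b}\frac{|\sum_s\xi_sS_s(\mathbf b)|}{2\sqrt{dk}}\Big\}$$
is the largest modulus of at most $2dN$ linear forms with coefficients in $[-1,1]$. Let $X(\xi)=4\eta\sqrt{dk}\,\|\xi\|$.

Suppose that $X(\xi)\le1$, so that $\eta\|W_r\|_\infty\le1/(4\sqrt{dk})\le1/4$. The quantity
$$D_r=\big\langle p_r,e^{-\eta(W_r-\langle p_r,W_r\rangle)}\big\rangle$$
satisfies $|D_r-1|\le0.6\,\eta^2\|W_r\|_\infty^2$, because $|e^z-1-z|\le0.6|z|^2$ for $|z|\le1/2$. Thus $D_r\neq0$ and $|\ln D_r|\le1/(16d)$. It follows that
$$|f_{\mathbf b}(\xi)|=\Big|\exp\Big(\eta\sum_s\xi_sS_s(\mathbf b)-\sum_{r\le t}\ln D_r\Big)\Big|\le e^{1/2+1/16}\le2 .$$

Let $f_{\mathbf b,h}$ be the homogeneous part of degree $h$ in the Taylor series of $f_{\mathbf b}$ at $0$, so that $f_{\mathbf b,0}=1$. Let $F_{\mathbf b}=\sum_{h<k}f_{\mathbf b,h}$. For any $\xi$, Cauchy's estimate for $z\mapsto f_{\mathbf b}(z\xi)$ on the disc $|z|\le1/X(\xi)$ gives
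$$|f_{\mathbf b,h}(\xi)|\le2X(\xi)^h. \tag{8}$$
In particular, whenever $X(\xi)\le1/2$,
$$|f_{\mathbf b}(\xi)-1|\le4X(\xi),\qquad|f_{\mathbf b}(\xi)-F_{\mathbf b}(\xi)|\le4X(\xi)^k. \tag{9}$$

*Second step: The mixture is positive with high probability.* The coordinates of $\xi^{(j)}$ are independent and centered. Their absolute values and variances are at most $v_j\le5gk^2$. By Bernstein's inequality, for $x\ge1$ each of the linear forms above exceeds
$$\sqrt{2dv_jx}+v_jx\le5k^2\sigma x$$
in modulus with probability at most $2e^{-x}$. Since $4dN\le e^k$,
$$\mathbb P\big[\|\xi^{(j)}\|>5k^2\sigma(k+x)\big]\le e^{-x}\qquad(x\ge0).$$
A standard exponential variable has $L^{2k}$ norm at most $2k$. Therefore $X_j=X(\xi^{(j)})$ satisfies
$$\big(\mathbb EX_j^{2k}\big)^{1/(2k)}\le60\,\eta\,k^{7/2}\sigma\sqrt d\le\frac1{30k}. \tag{10}$$
Let $G$ be the event that $X_j\le1/(10k)$ for all $j$. Markov's inequality gives $\mathbb P[G^c]\le k3^{-2k}$.

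On $G$, by (7), (9) and $\sum_jc_j=1$, every branch satisfies $|\widehat P(\mathbf b)/Q(\mathbf b)-1|\le4/5$. So all the numbers computed along $\mathbf i$ are positive. Also $\sum_i\widehat P(i_1^{t-1},i)=\widehat P(i_1^{t-1})$, with $\widehat P$ of the empty word equal to one. Given query bits in $G$, the forecaster therefore plays $\mathbf i$ with probability exactly $\widehat P(\mathbf i)$. Hence
$$\frac{P(\mathbf i)}{Q(\mathbf i)}\ge\sum_jc_j\,\mathbb E\big[\mathbb I_Gf_{\mathbf i}(\xi^{(j)})\big]. \tag{11}$$

*Third step: The bias cancels.* If $Z$ is Bernoulli($1/v$), then $\mathbb E(vZ)^h=v^{h-1}$ for $h\ge1$. Thus $\mathbb EF_{\mathbf i}(\xi^{(j)})=\pi(v_j)$ for a single polynomial $\pi$ of degree less than $k$. At $v=1$ we have $\xi=0$, so $\pi(1)=1$. By (6),
$$\sum_jc_j\,\mathbb EF_{\mathbf i}(\xi^{(j)})=1.$$
By (8) and (10), $F_{\mathbf i}(\xi^{(j)})$ has $L^2$ norm at most 2. We use the Cauchy–Schwarz inequality on $G^c$ and (9) on $G$. The right-hand side of (11) is then at least
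$$1-4k^{3/2}3^{-k}-8k(10k)^{-k}\ge1-8e^{-2k/3}\ge1-n^{-2}. \qquad∎$$

PROOF OF THEOREM 5. We may assume that the adversary is deterministic. The actions before a block determine both $q$ and the adversary's strategy within the block, and the query bits of the block are fresh. Applying Lemma 6 to each of the at most $n$ blocks proves the first claim.

The regret is a function of $I_1^n$ with values in $[-n,n]$. Hence the two expected regrets differ by at most 4. Take $\eta=\min\{4\sqrt{(\ln N)/n},\eta_0\}$ and add (1). ∎

## V. Lower bounds

Fix a forecaster, viewed as a deterministic function of a random seed and of the outcomes it has seen. Its queries may depend on those outcomes in any way.

The three constructions use the same losses. Let $K\le\min\{n,\log_2N\}$ be a positive integer, and form $K$ consecutive *segments* of $n_0=\lfloor n/K\rfloor$ rounds. Attach $K$ signs to each action so that all $2^K$ patterns occur. The adversary picks $y_t\in\{-1,0,1\}$. In segment $j$, an action whose $j$-th sign is $a$ has loss $(1-ay_t)/2$. In rounds that a construction does not use, $y_t=0$ and all losses equal $1/2$. If $a_t$ is the relevant sign of $I_t$, then
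$$2R_n=\sum_{j=1}^K\Big|\sum_{t\in\text{segment }j}y_t\Big|-\sum_ta_ty_t. \tag{12}$$
We call the last sum the forecaster's *gain*. In Sections V-A and V-B, $K$ is as large as allowed.

### A. Visible queries

*Theorem 7:* $V^{\rm all}\gtrsim\min\{n,B\sqrt{\ln N}\}$. The adversary needs to observe only the queries.

PROOF. Let $w=\lfloor\min\{d,g,n_0\}\rfloor$. The adversary plays *runs*, on each of which $y_t$ equals a fresh fair sign. A run ends after $w$ rounds, right after a query, or at the end of the segment, whichever comes first.

Since $w\le d$, the forecaster sees no outcome of a run before that run ends. The length of the run and the actions taken in it are thus determined by the seed and the earlier signs. The expected gain is therefore zero, and the signed run lengths are martingale differences. Their conditional variances add up to at most $wn_0$ in each segment.

A segment with $Q$ queries has at most $Q+2n_0/w$ runs. Its squared run lengths therefore add up to at least $n_0^2/(Q+2n_0/w)$. At least half of the segments have $\mathbb EQ\le2m/K\le4n_0/w$. For these, Jensen's inequality shows that the expected sum of squares is at least $wn_0/6$. Lemma 11 in the Appendix and (12) give
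$$\mathbb ER_n\gtrsim K\sqrt{wn_0}\asymp\min\{n,B\sqrt{\ln N}\}. \qquad∎$$

The same proof with $w=1$ uses an oblivious adversary. It recovers the classical bound
$$V^{\rm obl}\gtrsim K\sqrt{n_0}\asymp\min\{n,\sqrt{n\ln N}\}. \tag{13}$$

### B. Oblivious adversaries

An adversary that cannot see the queries cannot end a run when it is discovered. It must instead make its runs rare and faint. Cut each segment into $J=\lfloor n_0/w\rfloor$ *windows* of length $w=\min\{d,n_0\}$. For a small universal constant $\kappa\le1/2$, put
$$\beta=\kappa\min\{1,\sqrt{g/w}\},\qquad\lambda=\min\{1,w/g\},$$
so that
$$\beta w\sqrt J\asymp\kappa\sqrt{n_0\min\{w,g\}},\qquad\beta w/\lambda=\kappa\max\{g,\sqrt{gw}\}. \tag{14}$$

Fix $\nu\in[1/2,J/2]$. Each window receives a fresh fair sign $\zeta$ and, independently, is *active* with probability $\nu/J$. The *history* of a window consists of all actions and all draws of the adversary that precede it. In an inactive window the $y_t$ are fresh fair signs. In an active window, $y_t$ is a freshly drawn sign with mean $\beta\theta_t$. Here $\theta_t\in[-1,1]$ is a function of the history, of $\zeta$, and of the earlier actions in the window. Any such rule defines an action-observing adversary.

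Given the history, let $\mathbb P_0$ and $\mathbb P_1$ be the conditional laws when the window is inactive and active. Under $\mathbb P_0$, the sign $\zeta$ is independent of the actions. Let $\delta$ be the total variation distance between the two laws of $\zeta$ and the actions in the window.

*Lemma 8:* The average of $\mathbb E\delta$ over the $KJ$ windows is at most $4\kappa\lambda$.

PROOF. Given the history, the actions are functions of the seed and of the outcomes queried in the window, because $w\le d$. The seed and $\zeta$ have the same joint law under $\mathbb P_0$ and $\mathbb P_1$.

Let $Q$ be the number of queries in the window, and $\bar Q$ its expectation given the history. As $\nu/J\le1/2$, we have $\mathbb E_0Q\le2\bar Q$. The two conditional laws of a queried outcome have total variation distance at most $\beta/2$. Their divergence, from $\mathbb P_0$ to $\mathbb P_1$, is at most $-\frac12\ln(1-\beta^2)\le\beta^2$. Coupling the queried outcomes one at a time gives $\delta\le\beta\bar Q$. The chain rule and Pinsker's inequality give $\delta\le\beta\sqrt{\bar Q}$.

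The average of $\mathbb E\bar Q$ is at most $m/(KJ)\le4w/g$. Since $x\mapsto\min\{x,\sqrt x\}$ is concave and increasing, the average of $\mathbb E\delta$ is at most $4\beta\min\{w/g,\sqrt{w/g}\}=4\kappa\lambda$. ∎

*Theorem 9:* $V^{\rm obl}\gtrsim\min\{n,B\sqrt{\ln N},\sqrt{n\ln N}+\sigma\ln N\}$.

PROOF. Take $\theta_t=\zeta$, which makes the adversary oblivious, and $\nu=\frac12\min\{J,\lambda^{-2}\}$. In each window, $\zeta\sum_ta_t$ lies in $[-w,w]$ and has mean zero under $\mathbb P_0$. Its mean under $\mathbb P_1$ is thus at most $2w\delta$. By Lemma 8 and $\lambda\sqrt\nu\le1$, the expected gain is at most
$$K\nu\beta\cdot2w\cdot4\kappa\lambda\le8\kappa\,K\beta w\sqrt\nu .$$

Let $X_j=w\zeta$ if the $j$-th window of a segment is active, and $X_j=0$ otherwise. Condition on these variables, and use Jensen's inequality and then Lemma 11 with $v=2\nu w^2$. In each segment this gives
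$$\mathbb E\Big|\sum_ty_t\Big|\ge\beta\,\mathbb E\Big|\sum_jX_j\Big|\ge c\,\beta w\sqrt\nu,$$
where $c>0$ does not depend on $\kappa$. For small enough $\kappa$, (12) and (14) yield
$$V^{\rm obl}\gtrsim K\min\big\{\sqrt{n_0\min\{w,g\}},\ g+\sqrt{gw}\big\}\ge K\min\big\{n_0,\ \sqrt{n_0\min\{d,g\}},\ \sigma\big\}.$$
The last inequality is checked separately for $w=d$ and for $w=n_0$. If $K<n$, then $K\asymp\ln N$ and $Kn_0\asymp n$, and combining this bound with (13) proves the theorem. If $K=n$, (13) alone suffices. ∎

### C. Secret queries

An action-observing adversary can obtain a further factor of almost $\sqrt d$. It plays against whatever is predictable in the actions, and it abandons a window as soon as their unpredictable part is too successful. A forecaster that learns $\zeta$ then earns much less than $d$ from it. The forecaster can still cancel the drift of the outcomes by acting predictably, but it loses by doing so.

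*Theorem 10:* $V^{\rm act}\gtrsim\min\{B,\ \sqrt n+\sigma\sqrt{d/\ln(2n)}\}$.

PROOF. Use the construction of Section V-B with $K=1$, so that $w=d$. Let $\Lambda=\ln(2n/\kappa)$. If $d\le\Lambda$, the claim follows from Theorem 9. Otherwise set
$$\nu=\frac12\min\Big\{J,\frac d{\Lambda\lambda^2}\Big\}\ge\frac12,\qquad H=\frac d{\lambda\sqrt\nu}\ge\sqrt{2d\Lambda}\ge2 .$$

*First step: The adversary.* Fix a window and its history, and number its rounds $1,\dots,d$. Let $\mu_t=\mathbb E_0[a_t\mid a_1^{t-1}]$, regarded as a function of $a_1^{t-1}$ and set to zero on null prefixes. For constants $m_t$ chosen below, define
$$u_t=\frac dH(\mu_t-m_t),\qquad\theta'_t=\operatorname{clip}(\zeta-u_t),\qquad M_t=\sum_{s\le t}(a_s-\mu_s)\theta'_s,$$
where clip is the projection onto $[-1,1]$. Let $\tau$ be the first time at which $|M_t|\ge H$, or $\infty$ if there is none. Put $\theta_t=\theta_t'\,\mathbb I_{[t\le\tau]}$.

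We choose the $m_t$ successively so that
$$\mathbb E_1\theta_t=0. \tag{15}$$
This is possible by the intermediate value theorem. Indeed, the law of $(\zeta,a_1^{t-1})$ and the event $\{t\le\tau\}$ depend only on the earlier constants, and $\mathbb E_1\theta_t$ varies continuously from $-\mathbb P_1[t\le\tau]$ to $\mathbb P_1[t\le\tau]$ as $m_t$ increases.

*Second step: One window.* Under $\mathbb P_0$, $M_t$ is a martingale whose increments have conditional range at most 2. Thus $\mathbb E_0M_{\tau\wedge d}=0$, and the maximal Hoeffding–Azuma inequality gives
$$\mathbb P_0[\tau\le d]\le2e^{-H^2/(2d)}\le\kappa/n\le\kappa\lambda .$$
Write $\delta'=\delta+\kappa\lambda$. By (15),
$$\mathbb E_1\sum_ta_t\theta_t=\mathbb E_1\sum_t(a_t-m_t)\theta_t=\mathbb E_1[M_{\tau\wedge d}+A],\qquad A=\frac Hd\sum_tu_t\theta_t .$$
Since $|M_{\tau\wedge d}|\le2H$, we have $\mathbb E_1M_{\tau\wedge d}\le4H\delta$.

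Define $A'$ like $A$, with $\theta_t'$ in place of $\theta_t$. As $u_t\theta_t'\le1/4$, both $\max\{A,-H\}$ and $\max\{A',-H\}$ lie in $[-H,H/4]$. They agree unless $\tau\le d$. Hence
$$\mathbb E_1A\le\mathbb E_0\max\{A',-H\}+\tfrac54H\delta'.$$

Put $\omega_t=\min\{|u_t|/2,1\}$, $\Omega=d^{-1}\sum_t\omega_t$ and $\omega=\mathbb E_0\Omega$. For a fixed action sequence, let $\theta_t^\pm$ be the values of $\theta_t'$ when $\zeta=\pm1$. Then
$$\theta_t^+-\theta_t^-=2(1-\omega_t),\qquad u_t(\theta_t^++\theta_t^-)=-2|u_t|\omega_t\le-4\omega_t^2. \tag{16}$$
The two values of $A'$ therefore add up to at most $-4H\Omega^2$. If either is below $-H$, the two values of $\max\{A',-H\}$ add up to at most $-3H/4$. In both cases the truncated values add up to at most $-\frac34H\Omega^2$. Since $\zeta$ is independent of the actions under $\mathbb P_0$, we get $\mathbb E_0\max\{A',-H\}\le-\frac38H\omega^2$. Altogether,
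$$\mathbb E_1\sum_ta_t\theta_t\le H\big(6\delta'-\omega^2/3\big). \tag{17}$$

The first identity in (16) gives $\mathbb E_0[\zeta\sum_t\theta'_t]=d(1-\omega)$. Thus $\mathbb E_1[\zeta\sum_t\theta_t]\ge d(1-\omega-2\delta')$, and
$$\mathbb E_1\Big(\sum_t\theta_t\Big)^2\ge d^2(1-\omega-2\delta')_+^2. \tag{18}$$

*Third step: Summing over the windows.* Let $\bar\omega$ be the average of $\mathbb E\omega$ over the windows. By Lemma 8, the average of $\mathbb E\delta'$ is at most $5\kappa\lambda$. By (17), Jensen's inequality and $\lambda\le1$, the expected gain is at most
$$\beta\nu H\big(30\kappa\lambda-\bar\omega^2/3\big)\le\beta d\sqrt\nu\,\big(30\kappa-\bar\omega^2/3\big). \tag{19}$$
If $\bar\omega\ge1/2$ and $\kappa$ is small, (12) and (19) already give $\mathbb ER_n\gtrsim\beta d\sqrt\nu$.

Suppose now that $\bar\omega<1/2$. Let $X_j=\sum_t\theta_t$ if window $j$ is active, and $X_j=0$ otherwise. By (15), these are martingale differences with respect to the histories. They are bounded by $d$, and their conditional variances add up to at most $\nu d^2$. For $\kappa\le1/40$, (18) and Jensen's inequality give $\sum_j\mathbb EX_j^2\ge\nu d^2/16$. By Lemma 11 with $v=2\nu d^2$,
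$$\mathbb E\Big|\sum_jX_j\Big|\ge c\,d\sqrt\nu,$$
where $c>0$ does not depend on $\kappa$.

The difference $\sum_ty_t-\beta\sum_jX_j$ is a sum of at most $n$ martingale differences, each of variance at most one. Hence (12) and (19) give
$$2\,\mathbb ER_n\ge(c-30\kappa)\beta d\sqrt\nu-\sqrt n .$$

Fix $\kappa$ small enough. Since $V^{\rm act}\gtrsim\sqrt n$ by (13), in both cases $V^{\rm act}\gtrsim\sqrt n+\beta d\sqrt\nu$. Finally, (14) shows that $\beta d\sqrt\nu\asymp\min\{B,\sigma\sqrt{d/\Lambda}\}$. ∎

## Appendix: A lower bound for the absolute value of a martingale

The following is the standard fourth moment argument.

*Lemma 11:* Let $X_1,\dots,X_J$ be martingale differences with $|X_j|\le\sqrt v$, whose conditional variances add up to at most $v$ almost surely. If $\sum_j\mathbb EX_j^2\ge\alpha v$, then $S=\sum_jX_j$ satisfies $\mathbb E|S|\gtrsim\alpha^{3/2}\sqrt v$.

PROOF. Freedman's inequality [21] (see also [3, Lemma 15]) gives
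$$\mathbb P\big[|S|>x\sqrt v\big]\le2\exp\Big(-\frac{x^2}{2+2x/3}\Big)\qquad(x>0).$$
Hence $\mathbb ES^4\lesssim v^2$. By Hölder's inequality, $\alpha v\le\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$. ∎
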